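# When Must Belief Update Defer Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief update describes how an agent's beliefs should track a changing world. Friedman and Halpern proved that, over a finite language, an operator satisfies the update postulates of Katsuno and Mendelzon exactly when it arises from conditioning a lexicographic prior on runs. That prior postpones every change as long as possible, and they asked whether this can be avoided. We answer the question while keeping all their assumptions except the form of the prior: the language is finite, every sequence of states is possible, and observations are reliable and convey only their own truth. We first extend their representation theorem to a wider family of priors. We then show that an update operator can be captured by a system that is indifferent to the timing of changes if and only if it satisfies the first Darwiche–Pearl postulate, C1. When C1 holds, we construct such a system explicitly. When it fails, one sequence of at most four observations makes every system that captures the operator keep a later timing of some changes and reject an earlier one. This happens for the operators of Winslett and Forbus on two or more propositions.

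## 1. Introduction

An agent who observes a changing world needs beliefs about how things stand and about how they came to stand that way. The theory of *belief update* (Katsuno & Mendelzon, 1991) deals with beliefs of the first kind. Its postulates, U1–U8, constrain how beliefs about the present respond to an observation. They do not mention the past.

Friedman and Halpern (1999) placed update in a framework that has both kinds of belief. The agent starts with a prior plausibility on runs and conditions it on what she observes. Their representation theorem says that the operators satisfying U1–U8 are exactly those obtained from certain *lexicographic* priors. With these priors, a surprise is always explained by a change at the latest possible moment. In their *borrowed-car example*, an agent leaves her car unattended, finds it where she left it, and then notices that fuel is missing. She concludes that the fuel vanished just before she looked. Friedman and Halpern point out that other priors might also produce U1–U8, and they ask whether update can be captured without this behavior (1999, Section 6).

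We settle this question for the class $\mathcal C^0$ of systems that satisfy all of their assumptions for update except the one on the form of the prior. The answer depends on the following postulate of Darwiche and Pearl (1997):

> **(C1)** If $\psi$ implies $\varphi$, then updating by $\varphi$ and then by $\psi$ gives the same result as updating by $\psi$ alone.

Our results are as follows.

1. The lexicographic order can be replaced by any order that satisfies two simple conditions, and any consistent initial belief set can be prescribed (Theorem 4.1).
2. An update operator is captured by a system in $\mathcal C^0$ that is indifferent to the timing of changes if and only if it satisfies C1. If it violates C1, every system in $\mathcal C^0$ that captures it defers change (Theorem 5.3). This is the main result. Its negative half covers all qualitative priors, whether or not they come from an order.
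3. For a suitable update operator, the agent can conclude that her car was borrowed, reversing an earlier belief about the past. For the operators of Winslett (1988) and Forbus (1989), no system in $\mathcal C^0$ lets her reach that conclusion (Section 6).

Other work on reasoning about the past has generally given up some of U1–U8. This is true of the Markovian priors of Friedman and Halpern (1996), the generalized update of Boutilier (1998), and the belief extrapolation of Dupin de Saint-Cyr and Lang (2011). The closest work to ours is that of Berger, Lehmann, and Schlechta (1999). They rank histories, let one state account for several consecutive observations, and note that C1 follows (their Lemma 2.3). Their operators obey the revision postulates but not all the update postulates. We keep U1–U8 and determine when a prior that ignores timing exists.

C1 has also been studied apart from any prior on runs. Fermé and Gonçalves (2023) and Guan et al. (2023) adapt the Darwiche–Pearl postulates to update. The latter report an inconsistency between their versions of C1 and U1–U8, which are formulated for belief states. For operators on belief sets, which are our subject, Example 5.2 verifies directly that the postulates are consistent. In conditional logic C1 appears as *Flattening*, and Dorr and Mandelkern (2024) characterize its frames when closeness orders are linear. Lemma 5.1 is an elementary counterpart for partial orders. To our knowledge, none of this work answers Friedman and Halpern's question.

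Sections 2 and 3 recall the framework and the theory of update. Section 4 widens the family of priors, and Section 5 gives the main theorem. Section 6 returns to the examples, and Section 7 concludes. The longer proofs are in Appendix A.

## 2. The Framework

### 2.1 Belief Change Systems

The definitions in this subsection are from Friedman and Halpern (1999). Fix a propositional language with finitely many primitive propositions and a consequence relation. Let $W$ be the set of consistent truth assignments, which we call *states*. We identify a formula or a belief set with the set of states that satisfy it, and we write $x$ for $\{x\}$.

A *plausibility measure* $\mathrm{Pl}$ maps the subsets of a set into a partial order. It sends the empty set to a least element $\bot$ and the whole set to a greatest element $\top$, and it satisfies A1 below. It is *qualitative* if it also satisfies A2 and A3.

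> **A1** If $E\subseteq F$, then $\mathrm{Pl}(E)\le \mathrm{Pl}(F)$.
>
> **A2** If $E,F,G$ are pairwise disjoint, $\mathrm{Pl}(E\cup F)>\mathrm{Pl}(G)$, and $\mathrm{Pl}(E\cup G)>\mathrm{Pl}(F)$, then $\mathrm{Pl}(E)>\mathrm{Pl}(F\cup G)$.
>
> **A3** If $\mathrm{Pl}(E)=\mathrm{Pl}(F)=\bot$, then $\mathrm{Pl}(E\cup F)=\bot$.

A *belief change system* has a set of runs and a qualitative prior $\mathrm{Pl}$ on them. A run $r$ specifies an environment state $r_e(j)$ at each time $j\ge0$. At each time $j\ge1$ it also specifies an observation, which is a formula true of $r_e(j)$. The agent's local state is her sequence of observations $\sigma=\langle A_1,\dots,A_m\rangle$. Where we give observations as sets, any formulas defining those sets may be used.

Let $O_\sigma$ be the set of runs whose first $m$ observations are $\sigma$. After $\sigma$, the agent *believes* a set $E$ of runs if
$$\mathrm{Pl}(O_\sigma)=\bot\qquad\text{or}\qquad \mathrm{Pl}(O_\sigma\cap E)>\mathrm{Pl}(O_\sigma\setminus E).$$
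The believed sets are closed under supersets and finite intersections (Friedman & Halpern, 2001). The *belief set* $\mathrm{Bel}(\sigma)\subseteq W$ is the least set that she believes to contain the state at time $m$.

A *box* $[X_0,\dots,X_m]$, of *horizon* $m$, is the set of runs whose state at time $j$ lies in $X_j$ for all $j\le m$. Let $T_\sigma=[W,A_1,\dots,A_m]$. This is the set of runs in which the formulas of $\sigma$ are true, whether or not they are observed. We write $\mathcal C^0$ for the class of belief change systems that satisfy the following conditions.

> **UPD1** The language is finite, and environment states are identified with elements of $W$.
>
> **UPD3** $\mathrm{Pl}([X_0,\dots,X_m])>\bot$ whenever all the $X_j$ are nonempty.
>
> **UPD4** If $\sigma$ has length $m$ and $E,F$ are boxes of horizon at most $m+1$, then $\mathrm{Pl}(E\cap O_\sigma)\ge \mathrm{Pl}(F\cap O_\sigma)$ if and only if $\mathrm{Pl}(E\cap T_\sigma)\ge \mathrm{Pl}(F\cap T_\sigma)$.

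The class $\mathcal C^U$ of Friedman and Halpern consists of the systems in $\mathcal C^0$ that also satisfy UPD2, the requirement that the prior be lexicographic.

### 2.2 Beliefs about the Past

A *history* is a sequence $h=(h_0,\dots,h_m)$ of states, and $[h]$ is the corresponding box. It is *compatible* with $\sigma=\langle A_1,\dots,A_m\rangle$ if $h_j\in A_j$ for $1\le j\le m$. It is *plausible* after $\sigma$ if the agent does not believe the complement of $[h]$. Plausible histories are compatible. By the closure properties of belief, $\mathrm{Bel}(\sigma)$ is the set of their last states.

The *itinerary* of a history is obtained by merging consecutive repetitions of a state. For example, $(x,x,y,z)$ and $(x,y,z,z)$ have the same itinerary. They make the same changes in the same order, at different times.

**Definition 2.1:** A system is *neutral* if, after every $\sigma$, any two compatible histories with the same itinerary are both plausible or both implausible. It *defers change* after $\sigma$ if there are compatible histories $h$ and $h'$ with the same itinerary such that

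- each change occurs no later in $h'$ than in $h$, and
- $h$ is plausible and $h'$ is not.

A system defers change if it does so after some $\sigma$. ∎

Neutrality is a form of the invariance under stuttering used in temporal logic (Lamport, 1983). A neutral system does not defer change.

## 3. Review of Update

A *belief change operator* $\diamond$ maps a belief set $K\subseteq W$ and an observation $A\subseteq W$ to a belief set $K\diamond A$. Working with sets of states builds in U4, which requires independence of syntax. An *update operator* is one that also satisfies the following postulates.

- **(U1)** $K\diamond A\subseteq A$.
- **(U2)** If $K\subseteq A$, then $K\diamond A=K$.
- **(U3)** $K\diamond A=\emptyset$ if and only if $K=\emptyset$ or $A=\emptyset$.
- **(U5)** $(K\diamond A)\cap B\subseteq K\diamond(A\cap B)$.
- **(U6)** If $K\diamond A\subseteq B$ and $K\diamond B\subseteq A$, then $K\diamond A=K\diamond B$.
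- **(U7)** $(x\diamond A)\cap(x\diamond B)\subseteq x\diamond(A\cup B)$ for $x\in W$.
- **(U8)** $(K\cup K')\diamond A=(K\diamond A)\cup(K'\diamond A)$.

A *closeness assignment* gives each $x\in W$ a strict partial order $<_x$ on $W$ such that $x<_xy$ for all $y\ne x$. We read $y<_xz$ as "$y$ is closer to $x$ than $z$ is."

**Theorem 3.1** (Katsuno & Mendelzon, 1991)**:** *An operator $\diamond$ satisfies U1–U8 if and only if there is a closeness assignment such that*
$$K\diamond A=\bigcup_{x\in K}\min(A,<_x).$$

The operator determines the assignment, since for $y\ne z$ we have $y<_xz$ exactly when $x\diamond\{y,z\}=\{y\}$. In the two standard examples, $W$ consists of all truth assignments. *Winslett's operator* compares states by inclusion between the sets of propositions on which they differ from $x$. *Forbus's operator* compares the sizes of these sets.

A system *captures* $\diamond$ if $\mathrm{Bel}(\sigma\cdot A)=\mathrm{Bel}(\sigma)\diamond A$ for all $\sigma$ and $A$. The result that we strengthen is the following.

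**Theorem 3.2** (Friedman & Halpern, 1999, Theorem 6.2)**:** *An operator satisfies U1–U8 if and only if some system in $\mathcal C^U$ captures it.*

## 4. Capturing Update

We begin by isolating what a prior has to do in order to produce update. Fix an update operator $\diamond$ and its closeness assignment.

A *path* is an eventually constant sequence $h=(h_0,h_1,\dots)$ of states, with final state $h_\infty$. We identify a history with the path that repeats its last state forever. A path $g$ *trails* $h$ if, for some $i\ge0$,
$$g_j=h_j\ \text{ for all } j\le i,\qquad g_{j+1}<_{g_j}h_{j+1}\ \text{ for all } j\ge i.$$
After the two paths part, each step of $g$ is smaller than the step it would need to rejoin $h$.

A strict partial order $\prec$ on paths is *admissible* if it compares only paths with the same initial state and satisfies the following two conditions. As usual, $g\prec h$ means that $g$ is preferred.

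> **ORD1** If $g$ trails $h$, then $g\prec h$.
>
> **ORD2** If $g\prec h$ and $g_\infty\ne h_\infty$, then $g_{j+1}<_{h_j}h_{j+1}$ for some $j$.

The *lexicographic order* prefers $g$ to $h$ if they agree up to some time $j$ and $g_{j+1}<_{h_j}h_{j+1}$. It is admissible, and it is the order that Friedman and Halpern use to construct their systems. ORD2 is less demanding, because the time $j$ need not be where the paths first part.

**Theorem 4.1:** *Let $\diamond$ be an update operator, let $\prec$ be admissible, and let $K\subseteq W$ be nonempty. There is a system $\mathcal I(\prec,K)\in\mathcal C^0$ with initial belief set $K$ such that*

*(a) the plausible histories after $\sigma$ are the $\prec$-minimal ones among the compatible histories that start in $K$, and*

*(b) $\mathcal I(\prec,K)$ captures $\diamond$.*

**Proof:** ORD1 eliminates every history whose last state is excluded by update. ORD2 ensures that no last state allowed by update is lost. The details are in Appendix A.1. ∎

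In $\mathcal I(\prec,W)$ every belief set occurs, since $W\diamond A=A$. This system therefore captures only one operator. Hence an operator satisfies U1–U8 if and only if it is captured by a system of the form $\mathcal I(\prec,W)$, which extends Theorem 3.2 to all admissible orders.

The least admissible order is the transitive closure $\prec_{\rm tr}$ of trailing. It is irreflexive and satisfies ORD2 because it is contained in the lexicographic order. It already lets the agent withdraw beliefs about the past.

**Proposition 4.2:** *Let $x\ne w$. Suppose that $x$ is the only state closer to $x$ than $w$, or that $\diamond$ is Winslett's operator. In $\mathcal I(\prec_{\rm tr},x)$, after $\langle x,W,\dots,W,w\rangle$, every compatible history with itinerary $xw$ is plausible.*

**Proof:** See Appendix A.1. ∎

Whenever $|W|\ge2$, each $x$ has such a nearest neighbor $w$. Thus no update operator on two or more states forces all the conclusions of the lexicographic prior. We now determine when deferral can be removed entirely.

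## 5. Capturing Update without Deferral

In terms of sets, the Darwiche–Pearl postulate reads as follows.

> **C1** If $B\subseteq A$, then $(K\diamond A)\diamond B=K\diamond B$.

It corresponds to two conditions that link the closeness orders at different states. Both range over all $x,y,z,w\in W$.

> **D1** If $z<_xw$, then $z<_xy$ or $z<_yw$.
>
> **D2** If $y<_xw$ and $z<_yw$, then $z<_xw$.

**Lemma 5.1:** *An update operator satisfies C1 if and only if its closeness assignment satisfies D1 and D2.*

**Proof:** See Appendix A.2. ∎

**Example 5.2:** Let $d$ be an ultrametric on $W$, that is, a metric with $d(x,z)\le\max(d(x,y),d(y,z))$. Put $y<_xw$ if $d(x,y)<d(x,w)$. Recall that this inequality implies $d(y,w)=d(x,w)$. If $d(x,y)\le d(x,z)<d(x,w)$, then $d(y,z)\le d(x,z)<d(y,w)$, which gives D1. Under the hypotheses of D2, both $d(x,y)$ and $d(y,z)$ are less than $d(x,w)$, and hence so is $d(x,z)$. Thus every ultrametric gives an operator that satisfies U1–U8 and C1.

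Trees on $W$ give another family. Put $y<_xw$ if $y\ne w$ and $y$ lies on the route from $x$ to $w$. D1 holds because the route from $x$ to $w$ is covered by the routes from $x$ to $y$ and from $y$ to $w$. D2 holds because, when $y<_xw$, the route from $y$ to $w$ is part of the route from $x$ to $w$. ∎

To build a neutral system, we measure a change by the sequences of smaller changes that are available in its place. A *detour* for the change from $x$ to $w$ is a word $z_1\cdots z_l$ over $W$, possibly empty, such that
$$z_t<_{z_{t-1}}w\quad\text{for }1\le t\le l,\qquad\text{where }z_0=x.$$
A detour sets out from $x$ and at each step moves to a state that is closer than $w$. Let $D(x,w)$ be the set of these words. For a path $h$, define
$$J(h)=D(h_0,h_1)\,D(h_1,h_2)\cdots,$$
where the product is concatenation of sets of words. The set $D(x,x)$ contains only the empty word. Hence the product has finitely many nontrivial factors and depends only on the itinerary of $h$.

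We also allow the agent her own views on competing explanations. Let $\kappa$ be any real-valued function on paths that depends only on the itinerary. It may be constant, or it may be a sum of costs of changes. Define $g\prec_\kappa h$ if $g_0=h_0$ and one of the following holds:

(i) $J(g)\,g_\infty\subseteq J(h)$;

(ii) $g_\infty=h_\infty$, $\ J(g)\subseteq J(h)$, and $\kappa(g)<\kappa(h)$.

Clause (i) says that the detours of $g$, even when followed by its final state, are detours of $h$. Clause (ii) uses $\kappa$ to choose among ways of reaching the same state. Neither clause refers to the time of any change.

**Theorem 5.3:** *For an update operator $\diamond$ over a finite language, the following are equivalent.*

*(a) $\diamond$ satisfies C1.*

*(b) For every $\kappa$ and every nonempty $K$, the order $\prec_\kappa$ is admissible, and $\mathcal I(\prec_\kappa,K)$ is a neutral system that captures $\diamond$.*

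*(c) Some system in $\mathcal C^0$ captures $\diamond$ and does not defer change.*

*Moreover, if C1 fails, there is a sequence $\sigma$ of at most four observations, depending only on $\diamond$, such that every system in $\mathcal C^0$ that captures $\diamond$ defers change after $\sigma$.*

**Proof:** D1 and D2 make the sets $D(x,w)$ behave like distances, with concatenation in place of addition. This yields ORD1, and a fixed-point argument yields ORD2. In the other direction, a violation of D1 or D2 gives two observation sequences, one stronger than the other. Update along the stronger sequence forces the prior to reject an early history. Update along the weaker one then forces it to keep a later version of that history. The full proof is in Appendix A.2. ∎

So an update operator either admits a fully neutral system, or defers change in every system in $\mathcal C^0$ that captures it. The second case arises as soon as the operator treats propositions independently.

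**Corollary 5.4:** *Let $W$ consist of all truth assignments to at least two propositions. Let $\diamond$ be an update operator such that updating a single state by a literal leaves all other propositions unchanged. Then every system in $\mathcal C^0$ that captures $\diamond$ defers change. In particular, this holds for the operators of Winslett and Forbus.*

**Proof:** Let $p$ and $q$ be false at $x$. Write $x^p,x^q,x^{pq}$ for the states obtained by making the indicated propositions true. A closest state satisfying $p\vee q$ is a closest $p$-state or a closest $q$-state. So $x\diamond(p\vee q)$ is a nonempty subset of $\{x^p,x^q\}$, and by symmetry we may assume that it contains $x^q$. Then $(x\diamond(p\vee q))\diamond p$ contains $x^{pq}$, whereas $x\diamond p=\{x^p\}$. Thus C1 fails. ∎

A similar conflict between relevance and the Darwiche–Pearl postulates is known for revision (Peppas, Fotinopoulos, & Seremetaki, 2008).

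The proof of Theorem 5.3 also limits the Markovian priors that Friedman and Halpern (1996) propose as an alternative. Call a prior *Markovian* if there are transition plausibilities $t_{x,y}$ with
$$\mathrm{Pl}([h_0,\dots,h_m])=\mathrm{Pl}([h_0])\otimes t_{h_0,h_1}\otimes\cdots\otimes t_{h_{m-1},h_m},$$
where $\otimes$ is associative, commutative, and monotone, with unit $\top$.

**Proposition 5.5:** *If a system in $\mathcal C^0$ with a Markovian prior captures an update operator $\diamond$, then $\diamond$ satisfies C1.*

**Proof:** See Appendix A.2. ∎

## 6. The Borrowed Car and the Stolen Car

We first show that U1–U8 by themselves do not cause the borrowed-car problem.

**Example 6.1:** Take four states: $a$ (parked, tank full), $b$ (away, full), $c$ (parked, not full), and $e$ (away, not full). Let $d(a,b)=d(c,e)=1$, and let all other distances between distinct states be 2. This is an ultrametric, so Theorem 5.3 applies. Take $K=\{a\}$. Let $\kappa$ charge $\lambda$ for each leak, that is, each change from $a$ to $c$, and 1 for every other change.

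The agent parks with a full tank, goes indoors, returns to find the car parked, and then sees that the parked car has lost fuel. Her observations are $\langle a,W,\{a,c\},c\rangle$. At time 3 only the constant history is plausible, so she believes that the car was parked at time 2.

At time 4, the compatible histories that start at $a$ have the following itineraries and costs.

| Itinerary | $ac$ | $abc$ | $aec$ | $abac$ | $aeac$ | $acac$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $\lambda$ | $2$ | $2$ | $2+\lambda$ | $2+\lambda$ | $1+2\lambda$ |

We have $J(ac)=J(abc)=\{a,b\}^*$, and this set is contained in $J(h)$ for each of the six itineraries. Clause (ii) now gives two different outcomes.

- If $\lambda=3$, then $abc$ is preferred to every other itinerary except possibly $aec$. In every plausible history the car is away at time 2. The agent has reversed her earlier belief and concludes that the car was borrowed.
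- If $\lambda=1$, then $ac$ is preferred to all the others. She concludes that there was a leak, and all three possible times for it remain plausible.

The two systems capture the same update operator. ∎

In this example, some state in which the car is away is closer to $a$ than $c$ is. That feature is necessary.

**Proposition 6.2:** *Let a system in $\mathcal C^0$ capture an update operator $\diamond$. Let $\sigma=\langle A_1,\dots,A_m\rangle$, where $A_1=\{x\}$ and $x\in A_j$ for all $j<m$, and let $w\in x\diamond A_m$. Suppose that $V\subseteq W$ contains neither $w$ nor any $v$ with $v<_xw$. Then for no $t$ with $1<t<m$ does the agent believe, after $\sigma$, that the state at time $t$ was in $V$.*

**Proof:** See Appendix A.3. ∎

For the operators of Winslett and Forbus, take $x=a$, $w=c$, and $V=\{b,e\}$. No system in $\mathcal C^0$ that captures either operator lets the agent conclude that the car was away at time 2.

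Kautz's (1986) stolen-car story concerns a single change at an unknown time. By Proposition 4.2, Winslett's operator allows that time to remain open. Other operators do not.

**Proposition 6.3:** *Let a system in $\mathcal C^0$ capture an update operator for which $y<_xw<_xz$ and $z<_yw$. After $\langle x,\{x,w\},\dots,\{x,w\},w\rangle$, of any length $m\ge2$, the agent believes that the state was $x$ at all of the times $1,\dots,m-1$.*

**Proof:** See Appendix A.3. ∎

Forbus's operator on three propositions satisfies the hypothesis, with $x=000$, $y=001$, $w=110$, and $z=111$. Here the belief that the change came at the last moment holds for every prior allowed in $\mathcal C^0$ that captures the operator.

## 7. Conclusion

Although the update postulates speak only of the present, they constrain beliefs about the past once belief change proceeds by conditioning. Within $\mathcal C^0$, we have located the boundary for deferral exactly. For operators that satisfy C1, deferral is a feature of the lexicographic prior, and another prior removes it. For all other update operators, some deferral is unavoidable.

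Our results assume a finite language, and the impossibility results rely on UPD4. They do not address systems in which making an observation carries information beyond its truth. We have also shown only that C1 is necessary for a Markovian prior. Concatenation is not commutative, so our construction does not decide which operators satisfying C1 have such a prior.

## Appendix A. Proofs

### A.1 Proofs for Section 4

Fix an admissible order $\prec$ and a nonempty set $K$. Write $g\prec_Kh$ if $g\prec h$, or if $g_0\in K$ and $h_0\notin K$. This is a strict partial order, because $\prec$ compares only paths with the same initial state.

The runs of $\mathcal I(\prec,K)$ are all sequences of states, each paired with every sequence of observations that are true along it. Let $S_n$ be the set of runs whose state is constant from time $n$ on. For a set $E$ of runs, let
$$U_n(E)=\{r\in S_n:\ r\in E,\ \text{ or }\ r'_e\prec_Kr_e\text{ for some }r'\in E\cap S_n\}.$$
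Define
$$\mathrm{Pl}(E)\le\mathrm{Pl}(F)\quad\text{if and only if}\quad U_n(E)\subseteq U_n(F)\text{ for all sufficiently large }n.$$
The right side is a preorder on sets of runs, and we take its equivalence classes as the plausibility values. This is a variant of the embedding of preference orders into plausibility measures (Friedman & Halpern, 2001). We use the sets $S_n$ because $\prec$ may have infinite descending chains.

Let $M_n(E)$ be the set of runs in $E\cap S_n$ whose paths are $\prec_K$-minimal among the paths of runs in $E\cap S_n$. Only finitely many paths occur in $S_n$, so $U_n(E)=U_n(M_n(E))$.

**Lemma A.1:** *If $E$ and $F$ are disjoint and $\mathrm{Pl}(E\cup F)>\bot$, then*
$$\mathrm{Pl}(E)>\mathrm{Pl}(F)\iff M_n(E\cup F)\subseteq E\text{ for all large }n.\tag{1}$$
*Moreover, $\mathcal I(\prec,K)\in\mathcal C^0$.*

**Proof:** A set has plausibility $\bot$ exactly when it meets no $S_n$. This gives A3 and UPD3, and A1 and UPD1 are immediate.

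If $U_n(F)\subseteq U_n(E)$, then each run in $F\cap S_n$ has a preferred run in $E\cap S_n$, so $M_n(E\cup F)\subseteq E$. Conversely, suppose that $M_n(E\cup F)\subseteq E$. Then $U_n(F)\subseteq U_n(M_n(E\cup F))\subseteq U_n(E)$. For large $n$ the set $M_n(E\cup F)$ is nonempty, and its members lie in $U_n(E)\setminus U_n(F)$. This proves (1).

Under the hypotheses of A2, (1) gives $M_n(E\cup F\cup G)\subseteq(E\cup F)\cap(E\cup G)=E$ for large $n$. Applying (1) again gives the conclusion of A2.

For UPD4, let $E,F$ be boxes, and let $Z$ be $O_\sigma$ or $T_\sigma$. We have $U_n(F\cap Z)\subseteq U_n(E\cap Z)$ exactly when every run in $F\cap Z\cap S_n$ either lies in $E$ or has a preferred run in $E\cap Z\cap S_n$. Preference and membership in a box depend only on the path of a run. The same paths occur in $O_\sigma\cap S_n$ as in $T_\sigma\cap S_n$. So the condition is the same for both choices of $Z$. ∎

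**Proof of Theorem 4.1:** Let $\sigma=\langle A_1,\dots,A_m\rangle$. If some $A_j$ is empty, there are no compatible histories and $\mathrm{Bel}(\sigma)=\emptyset$, as required. So assume that all are nonempty. For $n\ge m$, let $H_n$ be the set of paths that are constant from time $n$ on and satisfy $h_j\in A_j$ for $1\le j\le m$. Thus $H_m$ is the set of compatible histories.

(a) Suppose that the last change of a path $h$ is from time $i$ to time $i+1$. The path that follows $h$ until time $i$ and then stays at $h_i$ trails $h$. Repeating this step shows that every path in $H_n\setminus H_m$ is preceded by a path in $H_m$. Hence $H_n$ and $H_m$ have the same $\prec_K$-minimal elements. By (1), applied to $O_\sigma\setminus[h]$ and $O_\sigma\cap[h]$, these elements are exactly the plausible histories. Since $\sigma$ does not constrain time 0, they are the $\prec$-minimal members of $H_m$ that start in $K$.

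(b) Call $h\in H_m$ *greedy* if $h_0\in K$ and $h_{j+1}\in h_j\diamond A_{j+1}$ for all $j<m$. By Theorem 3.1, $K\diamond A_1\diamond\cdots\diamond A_m$ is the set of last states of greedy histories. It suffices to show that the plausible histories have the same set of last states.

Let $h$ be plausible. Construct a greedy history $g$ with $g_0=h_0$, choosing $g_{j+1}\in g_j\diamond A_{j+1}$ so that $g_{j+1}=h_{j+1}$ or $g_{j+1}<_{g_j}h_{j+1}$. This is possible because $W$ is finite. Suppose that $g_m\ne h_m$, and let $i<m$ be the last time at which $g_i=h_i$. The path that follows $h$ until time $i$ and $g$ thereafter lies in $H_m$. It trails $h$: for $i\le j<m$ this holds by construction, and for $j\ge m$ it holds because $g_m<_{g_m}h_m$. By ORD1, this contradicts the minimality of $h$. So $h_m=g_m$.

Conversely, let $h$ be greedy. Choose a $\prec$-minimal $g\in H_m$ with $g=h$ or $g\prec h$. Then $g$ is plausible. If $g_m\ne h_m$, ORD2 gives a $j$ with $g_{j+1}<_{h_j}h_{j+1}$. This forces $h_j\ne h_{j+1}$, so $j<m$. Since $g_{j+1}\in A_{j+1}$, it contradicts the greediness of $h$. So $g_m=h_m$. ∎

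**Proof of Proposition 4.2:** Let $h$ have itinerary $xw$. By Theorem 4.1(a), it suffices to show that no path $g\prec_{\rm tr}h$ ends in $w$.

If $x$ is the only state closer to $x$ than $w$, then the only path that trails $h$ is the constant path at $x$. Nothing trails a constant path, so the claim follows.

For Winslett's operator, let $\delta_p(u,v)$ be 1 if $u$ and $v$ differ on the proposition $p$, and 0 otherwise. Let $n_p(f)$ count the changes of $p$ along a path $f$. If $g$ trails $f$, then $g_{j+1}$ differs from $g_j$ on $p$ only if $f_{j+1}$ does. Hence
$$\delta_p(g_j,g_{j+1})+\delta_p(g_{j+1},f_{j+1})=\delta_p(g_j,f_{j+1})\le\delta_p(g_j,f_j)+\delta_p(f_j,f_{j+1}).$$
Summing over $j$ gives $n_p(g)+\delta_p(g_\infty,f_\infty)\le n_p(f)$. Since $g_\infty\ne f_\infty$, the total $\sum_pn_p$ strictly decreases along $\prec_{\rm tr}$. But $h$ minimizes this total among all paths from $x$ to $w$. ∎

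### A.2 Proofs for Section 5

**Proof of Lemma 5.1:** Assume D1 and D2. It suffices to check C1 for $K=\{x\}$ and $\emptyset\ne B\subseteq A$.

Let $y\in x\diamond A$ and $w\in y\diamond B$. If some $z\in B$ had $z<_xw$, then D1 would contradict the minimality of $y$ or of $w$. So $w\in x\diamond B$.

Conversely, let $w\in x\diamond B$, and choose $y\in x\diamond A$ with $y=w$ or $y<_xw$. In the first case $w\in y\diamond B$. In the second, any $z\in B$ with $z<_yw$ would have $z<_xw$ by D2. So again $w\in y\diamond B$.

Now suppose that $x,y,z,w$ violate D1 or D2, and let $A=\{y,z,w\}$ and $B=\{z,w\}$. In either case $z\ne w$. If they violate D1, then $z\not<_xy$, and so $w\not<_xy$ by transitivity. Thus $y\in x\diamond A$ and $w\in y\diamond B$, whereas $x\diamond B=\{z\}$. If they violate D2, then $w\in x\diamond B$, whereas $x\diamond A\subseteq\{y,z\}$ and $y\diamond B=z\diamond B=\{z\}$. In both cases C1 fails. ∎

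We turn to the positive half of Theorem 5.3, starting with the properties of detours.

**Lemma A.2:** *Assume D1 and D2.*

*(a) Every letter $z$ of a word in $D(x,w)$ satisfies $z<_xw$. The sets $D(x,w)$ and $J(h)$ are closed under deleting a letter and under repeating a letter in place.*

*(b) $D(x,w)\subseteq D(x,y)\,D(y,w)$ for all $x,y,w$.*

*(c) If $y<_xw$, then $D(x,y)\,y\,D(y,w)\subseteq D(x,w)$.*

**Proof:** (a) Write $u\to v$ if $v<_uw$. The words in $D(x,w)$ are the chains $x\to z_1\to\cdots\to z_l$. The relation $\to$ is transitive by D2, and $z\to z$ for every $z\ne w$. The claims about $D(x,w)$ follow, and both closure properties pass to products.

(b) Let $z_1\cdots z_l\in D(x,w)$, with $z_0=x$. If the word is in $D(x,y)$, we are done. Otherwise, let $t$ be least such that $z_t\not<_{z_{t-1}}y$. Since $z_t<_{z_{t-1}}w$, D1 gives $z_t<_yw$. So $z_1\cdots z_{t-1}\in D(x,y)$ and $z_t\cdots z_l\in D(y,w)$.

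(c) Let $z_1\cdots z_l\in D(x,y)$, with $z_0=x$. We show by induction that $y<_{z_t}w$ for $0\le t\le l$. The case $t=0$ is the hypothesis. Given the claim for $t<l$, we have
$$z_{t+1}<_{z_t}y<_{z_t}w.$$
In particular $y\not<_{z_t}z_{t+1}$, so D1 gives $y<_{z_{t+1}}w$. The display also gives $z_{t+1}<_{z_t}w$. Hence $z_1\cdots z_l\,y\in D(x,w)$, and appending a word of $D(y,w)$ keeps it in $D(x,w)$. ∎

**Lemma A.3:** *Assume D1 and D2. If $g$ trails $h$, then $J(g)\,g_\infty\subseteq J(h)$.*

**Proof:** Let $i$ be as in the definition of trailing, and let $J_j$ denote the product of the first $j$ factors of $J$. We claim that, for all $j\ge i$,
$$J_j(g)\,D(g_j,h_j)\subseteq J_j(h).\tag{2}$$
For $j=i$ the two sides are equal. Assume (2) for $j$. Lemma A.2(c), Lemma A.2(b), and (2) give, in turn,
$$
\begin{aligned}
J_{j+1}(g)\,g_{j+1}\,D(g_{j+1},h_{j+1})
&\subseteq J_j(g)\,D(g_j,h_{j+1})\\
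&\subseteq J_j(g)\,D(g_j,h_j)\,D(h_j,h_{j+1})\\
&\subseteq J_{j+1}(h).
\end{aligned}
$$
Deleting the letter $g_{j+1}$ gives (2) for $j+1$. Now take $j$ so large that both paths are constant from time $j$ on. Choosing the empty word from $D(g_{j+1},h_{j+1})$ in the display gives the lemma. ∎

**Lemma A.4:** *Assume D1 and D2. If $J(g)\,g_\infty\subseteq J(h)$, then $g_j<_{h_{j-1}}h_j$ for some $j\ge1$.*

**Proof:** Let $v_0\cdots v_k$ be the itinerary of $g$. For $t<k$, the one-letter word $v_t$ lies in $D(v_t,v_{t+1})$. So $v_0\cdots v_k\in J(g)\,g_\infty\subseteq J(h)$.

Choose $m\ge1$ such that $g$ and $h$ are constant from time $m$ on. By closure under repetition and deletion,
$$g_1\cdots g_m\in D(h_0,h_1)\cdots D(h_{m-1},h_m).$$
Fix a corresponding factorization, and let $\iota(j)$ be the index of the factor that contains position $j$. By Lemma A.2(a),
$$g_j<_{h_{\iota(j)-1}}h_{\iota(j)}.$$
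The map $\iota:\{1,\dots,m\}\to\{1,\dots,m\}$ is nondecreasing. It therefore has a fixed point, namely the largest $j$ with $\iota(j)\ge j$. This $j$ is as required. ∎

**Lemma A.5:** *Assume D1 and D2. Then $\prec_\kappa$ is admissible.*

**Proof:** Clause (i) of the definition is irreflexive by Lemma A.4, and clause (ii) is plainly irreflexive.

For transitivity, let $f\prec_\kappa g\prec_\kappa h$. Either clause for the pair $g,h$ implies $J(g)\subseteq J(h)$, using closure under deletion for clause (i). So if $f,g$ satisfy (i), then $f,h$ satisfy (i). If $f,g$ satisfy (ii) and $g,h$ satisfy (i), then $J(f)\,f_\infty\subseteq J(g)\,g_\infty\subseteq J(h)$. If both pairs satisfy (ii), then so do $f,h$.

Lemma A.3 gives ORD1. Paths with different final states can be compared only by clause (i), so Lemma A.4 gives ORD2. ∎

For the negative half, we must extract comparisons from an arbitrary prior. We use the following immediate consequence of A1 and A2.

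> **(R)** Let $E,F,G$ be pairwise disjoint, with $\mathrm{Pl}(E\cup F)>\mathrm{Pl}(G)$. If $\mathrm{Pl}(E)>\mathrm{Pl}(F)$ or $\mathrm{Pl}(G)>\mathrm{Pl}(F)$, then $\mathrm{Pl}(E)>\mathrm{Pl}(F\cup G)$.

In the next three lemmas, we fix a system in $\mathcal C^0$ that captures an update operator $\diamond$. Its initial belief set is nonempty, by UPD3. So, by U3, every sequence $\sigma$ of consistent observations has $\mathrm{Bel}(\sigma)\ne\emptyset$, and hence $\mathrm{Pl}(O_\sigma)>\bot$. If the last of these observations is a single state $x$, then $\mathrm{Bel}(\sigma)=\{x\}$.

**Lemma A.6:** *Let $\sigma=\langle A_1,\dots,A_m\rangle$, with all $A_j$ nonempty.*

*(a) If $\mathrm{Bel}(\sigma)=\{v\}$, then*
$$\mathrm{Pl}([W,A_1,\dots,A_{m-1},v])>\mathrm{Pl}([W,A_1,\dots,A_{m-1},A_m\setminus\{v\}]).$$

*(b) Let $E,F\subseteq T_\sigma$ be disjoint boxes of horizon $m$ with $\mathrm{Pl}(E)>\mathrm{Pl}(F)$. Then no history $h$ with $[h]\subseteq F$ is plausible after $\sigma$.*

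*(c) Let $E=[W,A_1,\dots,A_{m-1},v]$, and let $E'$ be obtained from $E$ by appending any number of copies of $v$. If $Z$ is disjoint from $E$ and $\mathrm{Pl}(E)>\mathrm{Pl}(Z)$, then*
$$\mathrm{Pl}(E')>\mathrm{Pl}(Z\cup(E\setminus E')).$$
*This applies in particular to $Z=\emptyset$.*

**Proof:** (a) The agent believes $v$. So within $O_\sigma$, the runs that are at $v$ at time $m$ are more plausible than the others. UPD4 transfers this strict comparison to $T_\sigma$.

(b) By UPD4 and A1,
$$\mathrm{Pl}(O_\sigma\setminus[h])\ge\mathrm{Pl}(O_\sigma\cap E)>\mathrm{Pl}(O_\sigma\cap F)\ge\mathrm{Pl}(O_\sigma\cap[h]).$$

(c) Let $E_k$ be $E$ with $k$ copies of $v$ appended. The claim for $k=0$ is the hypothesis. Since $v\diamond W=\{v\}$, part (a) gives $\mathrm{Pl}(E_{k+1})>\mathrm{Pl}(E_k\setminus E_{k+1})$. The induction step is (R), applied to $E_{k+1}$, $E_k\setminus E_{k+1}$, and $Z\cup(E\setminus E_k)$. For $Z=\emptyset$ the hypothesis holds by UPD3. ∎

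**Lemma A.7:** *(a) Suppose that $x,y,z,w$ violate D2, and let $\sigma=\langle x,\{x,y,w\},\{z,w\}\rangle$. For some $s$, the history $(s,x,x,w)$ is plausible after $\sigma$ and $(s,x,w,w)$ is not.*

*(b) Suppose that $x,y,z,w$ violate D1, and let $\sigma=\langle x,\{x,y\},\{y,z,w\},\{z,w\}\rangle$. For some $s$ and some $u\in\{x,y\}$, the history $(s,x,u,y,w)$ is plausible after $\sigma$ and $(s,x,y,w,w)$ is not.*

*In both cases the system defers change after $\sigma$.*

**Proof:** (a) We have $y<_xw$, $z<_yw$, and $z\not<_xw$. The observations $\langle x,\{y,w\},\{z,w\}\rangle$ give the successive belief sets $x,y,z$. By Lemma A.6(a),
$$\mathrm{Pl}([W,x,\{y,w\},z])>\mathrm{Pl}([W,x,\{y,w\},w]).$$
Both boxes lie in $T_\sigma$. By Lemma A.6(b), no history in the second box is plausible after $\sigma$, and this includes every $(s,x,w,w)$. On the other hand, $\mathrm{Bel}(\sigma)=x\diamond\{z,w\}$ contains $w$, so some plausible history ends in $w$. The only remaining candidates have the form $(s,x,x,w)$.

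(b) We have $z<_xw$, $z\not<_xy$, and $z\not<_yw$. The observations $\langle x,\{x,y\},\{z,w\},\{z,w\}\rangle$ give the belief sets $x,x,z,z$. Hence
$$\mathrm{Pl}([W,x,\{x,y\},\{z,w\},z])>\mathrm{Pl}([W,x,\{x,y\},\{z,w\},w]).$$
Again both boxes lie in $T_\sigma$, so no history in the second is plausible after $\sigma$. This includes every $(s,x,y,w,w)$. As in the proof of Lemma 5.1, $y\in x\diamond\{y,z,w\}$ and $w\in y\diamond\{z,w\}$. So $w\in\mathrm{Bel}(\sigma)$, and a plausible history that ends in $w$ must have the form $(s,x,u,y,w)$ with $u\in\{x,y\}$.

In each case, the two histories are compatible with $\sigma$ and have the same itinerary, and the implausible one makes each change no later than the plausible one. ∎

**Proof of Theorem 5.3:** Assume (a). By Lemmas 5.1 and A.5, $\prec_\kappa$ is admissible, so $\mathcal I(\prec_\kappa,K)$ captures $\diamond$ by Theorem 4.1(b). Both $\prec_\kappa$ and the initial state of a history depend only on itineraries. By Theorem 4.1(a), the system is neutral. This proves (b), and (b) clearly implies (c).

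If (a) fails, then D1 or D2 fails by Lemma 5.1. Lemma A.7 gives a sequence of three or four observations, chosen from $\diamond$ alone, after which every system in $\mathcal C^0$ that captures $\diamond$ defers change. This proves the last assertion and shows that (c) implies (a). ∎

We need one more comparison that holds for every prior.

**Lemma A.8:** *Let $y<_xw$ and $z<_yw$, and let $\pi$ be the list $W,x,\dots,x$ with at least one $x$. Then $\mathrm{Pl}([\pi,y,z])>\mathrm{Pl}([\pi,w])$.*

**Proof:** Let $E=[\pi,y,z]$, $G=[\pi,w,w]$, and $F=[\pi,w]\setminus G$. These sets are pairwise disjoint, and $E\cup F$ contains $[\pi,\{y,w\},z]$. The observations $x,\dots,x,\{y,w\},\{z,w\}$ lead to the belief set $z$. So Lemma A.6(a) and A1 give $\mathrm{Pl}(E\cup F)>\mathrm{Pl}(G)$. Lemma A.6(c) gives $\mathrm{Pl}(G)>\mathrm{Pl}(F)$. Now apply (R). ∎

**Proof of Proposition 5.5:** Under a Markovian prior, repeating a state $v$ in a history multiplies its plausibility by $t_{v,v}\le\top$. So repetition never increases plausibility.

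Suppose that $x,y,z,w$ violate D2. By Lemma A.8, for every $s$,
$$\mathrm{Pl}([W,x,y,z])>\mathrm{Pl}([W,x,w])\ge\mathrm{Pl}([s,x,w])\ge\mathrm{Pl}([s,x,x,w]).$$
By Lemma A.6(b), no history $(s,x,x,w)$ is plausible after the sequence in Lemma A.7(a). This contradicts that lemma.

Suppose that they violate D1. The observations $\langle x,\{x,y\},\{z,w\}\rangle$ lead to the belief set $z$. By Lemma A.6(a) and (c), for every $s$ and every $u\in\{x,y\}$,
$$\mathrm{Pl}([W,x,\{x,y\},z,z])>\mathrm{Pl}([W,x,\{x,y\},w])\ge\mathrm{Pl}([s,x,y,w])\ge\mathrm{Pl}([s,x,u,y,w]).$$
By Lemma A.6(b), this contradicts Lemma A.7(b). So D1 and D2 hold, and C1 follows from Lemma 5.1. ∎

### A.3 Proofs for Section 6

**Proof of Proposition 6.2:** Suppose that, after $\sigma$, the agent believes that the state at time $t$ was in $V$. Split $T_\sigma$ into the box $E$ in which the state at time $t$ is in $V$ and the box $F$ in which it is not. By UPD4, $\mathrm{Pl}(E)>\mathrm{Pl}(F)$.

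Obtain $\sigma'$ from $\sigma$ by replacing $A_j$ with $A_j\cup V$ for every $j>t$. Along $\sigma'$, the belief set is $x$ at times $1,\dots,m-1$. The final belief set $x\diamond(A_m\cup V)$ contains $w$, by the hypothesis on $V$. So some history $h$ that ends in $w$ is plausible after $\sigma'$.

Suppose that $h_j\in V$ for some $j$ with $t\le j<m$. The box $[W,h_1,\dots,h_j,h_j,\dots,h_j]$ of horizon $m$ lies in $T_{\sigma'}$. It is disjoint from $[h]$, since $w\notin V$, and it is more plausible than $[h]$ by Lemma A.6(c). This contradicts Lemma A.6(b).

Thus $h_j\notin V$ for all $j\ge t$, and so $[h]\subseteq F$. But $E,F\subseteq T_{\sigma'}$ and $\mathrm{Pl}(E)>\mathrm{Pl}(F)$, which again contradicts Lemma A.6(b). ∎

**Proof of Proposition 6.3:** Fix $t$ with $2\le t<m$, and let $\pi$ be the list $W,x,\dots,x$ that covers times $0,\dots,t-1$. The hypotheses imply $y\ne x$, $x\diamond\{w,z\}=\{w\}$, and $y\diamond\{w,z\}=\{z\}$. By Lemma A.6(a) and A1,
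$$\mathrm{Pl}([\pi,\{x,y\},w])>\mathrm{Pl}([\pi,y,z])>\mathrm{Pl}([\pi,y,w]).$$
Apply (R) to $[\pi,x,w]$, $[\pi,y,w]$, and $[\pi,y,z]$, and then use Lemma A.8. This gives
$$\mathrm{Pl}([\pi,x,w])>\mathrm{Pl}([\pi,y,z])>\mathrm{Pl}([\pi,w]).$$
By Lemma A.6(c), the box $[\pi,x,w,\dots,w]$ of horizon $m$ is also more plausible than $[\pi,w]$. This box lies in $T_\sigma$, where $\sigma$ is the sequence in the statement. So Lemma A.6(b) excludes every compatible history whose first visit to $w$ after time 0 is at time $t$. Since this holds for all $t$ with $2\le t<m$, every plausible history stays at $x$ from time 1 through time $m-1$. ∎

## References

Berger, S., Lehmann, D., & Schlechta, K. (1999). Preferred history semantics for iterated updates. *Journal of Logic and Computation*, 9. arXiv:cs/0202026.

Boutilier, C. (1998). A unified model of qualitative belief change: A dynamical systems perspective. *Artificial Intelligence*, 98.

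Darwiche, A., & Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence*, 89.

Dorr, C., & Mandelkern, M. (2024). Sequence and consequence. arXiv:2411.16994.

Dupin de Saint-Cyr, F., & Lang, J. (2011). Belief extrapolation (or how to reason about observations and unpredicted change). *Artificial Intelligence*, 175.

Fermé, E., & Gonçalves, S. (2023). On the logic of theory change iteration of KM-update. *International Journal of Approximate Reasoning*, 162, 109005.

Forbus, K. D. (1989). Introducing actions into qualitative simulation. In *Proc. IJCAI '89*.

Friedman, N., & Halpern, J. Y. (1996). A qualitative Markov assumption and its implications for belief change. In *Proc. UAI '96*. arXiv:1302.3578.

Friedman, N., & Halpern, J. Y. (1999). Modeling belief in dynamic systems. Part II: Revision and update. *Journal of Artificial Intelligence Research*, 10, 117–167.

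Friedman, N., & Halpern, J. Y. (2001). Plausibility measures and default reasoning. *Journal of the ACM*, 48.

Guan, Q., Zhu, T., Fang, L., Qiu, J., Lai, Z.-R., & Luo, W. (2023). An investigation of Darwiche and Pearl's postulates for iterated belief update. arXiv:2310.18714.

Katsuno, H., & Mendelzon, A. O. (1991). On the difference between updating a knowledge base and revising it. In *Proc. KR '91*.

Kautz, H. A. (1986). The logic of persistence. In *Proc. AAAI '86*.

Lamport, L. (1983). What good is temporal logic? In *Information Processing 83*.

Peppas, P., Fotinopoulos, A. M., & Seremetaki, S. (2008). Conflicts between relevance-sensitive and iterated belief revision. In *Proc. ECAI 2008*.

Winslett, M. (1988). Reasoning about action using a possible models approach. In *Proc. AAAI '88*.
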